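# Shattering k Points in General Position Requires (k − 1)/2 Parameters for Every Tame Response: A Sharp Counting Theorem

Claude

*Autonomous unpublished manuscript*

**Sontag's bound 2n + 1 on the number of points in general position that n parameters can shatter is extended to all continuous classes, and many discontinuous ones, from which the integers cannot be defined. It follows from a best-possible bound on the dichotomies of samples of any length. The largest capacity, in Cover's sense, is (3.5432… + o(1))n for these classes. It is exactly 3n + 2 for o-minimal classes, which include the usual neural networks.**

## 1 Introduction

Cover (1965) found that a perceptron with $n$ weights and no bias realizes $2\sum_{j<n}\binom{k-1}{j}$ dichotomies of $k$ points in general position. Its capacity, the largest $k$ for which at least half of all dichotomies are realized, is therefore $2n$. Kowalczyk (1994) obtained a similar formula for networks whose first layer consists of threshold units.

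For general nonlinear classes, the basic result is due to Sontag (1997). If a classifier is analytic and definable from exponentiation and restricted analytic functions, then $n$ parameters cannot shatter a dense set of samples of length greater than $2n+1$. For piecewise-analytic classifiers his bound is $2n+3$.

Later work has examined how closely spaced the unshattered points must be for piecewise polynomial networks (Vardi, Yehudai, and Shamir 2021; Siegel 2023; Yang and Yang 2026). It is also known that a class definable in an o-minimal structure realizes $O(k^n)$ dichotomies (Johnson and Laskowski 2010). The implied constant depends on the class, so this gives no bound in terms of $k$ and $n$ alone.

The number $2n+1$ cannot be lowered, and this article improves Sontag's theorem in the two remaining directions. First, we drop analyticity and replace his definability assumption by the weakest possible one. Second, we strengthen the conclusion from the existence of a missing dichotomy to a counting theorem that is sharp for every $k$ and $n$. We also determine the sharp count for the smaller family of o-minimal classes. The two families have the same shattering bound but different capacities.

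**1.1 Responses, Shattering, Counting.** We keep the terminology of Sontag (1997). A *response* is a function
$$\beta:\mathbb R^n\times\mathbb R^m\to\mathbb R,\qquad n,m\ge1,$$
of a parameter vector $x$ and an input $u$. A *sample* is a tuple $\vec u=(u_1,\dots,u_k)\in\mathbb R^{mk}$, and a *dichotomy* is an element $\vec\varepsilon$ of $\{-1,1\}^k$. We write $[k]=\{1,\dots,k\}$ and use the maximum norm throughout.

The parameter $x$ *assigns* $\vec\varepsilon$ to $\vec u$ if $\beta(x,u_i)>0$ precisely when $\varepsilon_i=1$. Let $\Lambda(\vec u)$ be the set of dichotomies assigned to $\vec u$ by some $x$. The sample is *$\pm$-shattered* if $\Lambda(\vec u)\cup-\Lambda(\vec u)=\{-1,1\}^k$. We study
$$
\begin{aligned}
\mu_\beta&:=\sup\{k\mid \text{the $\pm$-shattered samples are dense in }\mathbb R^{mk}\},\\
g_\beta(k)&:=\max\{N\mid \text{the samples with }|\Lambda(\vec u)|\ge N\text{ are dense in }\mathbb R^{mk}\},\\
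\kappa_\beta&:=\sup\{k\mid g_\beta(k)\ge2^{k-1}\}.
\end{aligned}
$$
The first is Sontag's quantity. The other two are Cover's counting function and capacity, with "general position" understood in the same way.

Section 2 states the results and shows that their hypotheses are needed. Section 3 proves the main theorem, and Section 4 treats o-minimal responses and neural networks. The Appendix contains the material on definability.

## 2 Precise Statements and Remarks

Given a dichotomy $\vec\varepsilon$, call a subset of $[k]$ *mixed* if $\vec\varepsilon$ takes both values on it. For a family $\mathcal F$ of subsets of $[k]$, put
$$c_{\mathcal F}(\vec\varepsilon):=\text{the largest number of pairwise disjoint mixed members of }\mathcal F.$$
Our results say that, for suitable families and samples, each of these disjoint sets uses up one parameter.

We begin with an example showing what $n$ parameters can achieve. Let $\mathcal J$ consist of the pairs $\{i,i+1\}$, and let $J(k,n)$ be the number of dichotomies with $c_{\mathcal J}\le n$. Clearly $J(k,n)=2^k$ for $k\le2n+1$. For all $k>n$,
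$$J(k,n)=2^{n+1}\sum_{j=0}^n\binom{k-n-1}{j}.\tag{2.1}$$

To see this, put $e_i=1$ if $\varepsilon_i\ne\varepsilon_{i+1}$ and $e_i=0$ otherwise. Read $e_1,\dots,e_{k-1}$ from the left, skipping one position after each 1 that is read. The pairs at which a 1 is read are mixed and disjoint, and every mixed pair contains the right endpoint of one of them. Their number is therefore $c_{\mathcal J}(\vec\varepsilon)$.

For a uniformly random dichotomy the $e_i$ are independent fair bits, which we extend to an infinite sequence of such bits. The bits read are again independent and fair. If the $(n+1)$st 1 is the $r$th bit read, its position is $r+n$. Hence $c_{\mathcal J}\le n$ exactly when the first $k-n-1$ bits read include at most $n$ ones. This proves equation 2.1.

Now take real inputs $u_1<\dots<u_k$ and a dichotomy with $c_{\mathcal J}\le n$. Suppose that the $j$th 1 read is $e_i$. If $i<k-1$ and $e_{i+1}=1$, put $j$ in a set $B$ and let $x_j=u_{i+1}$. Otherwise put $j$ in a set $A$ and choose $x_j\in(u_i,u_{i+1})$. For all small $\eta>0$, the polynomial
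$$\varepsilon_k\prod_{j\in A}(u-x_j)\prod_{j\in B}\big((u-x_j)^2-\eta\big)\tag{2.2}$$
has sign $\varepsilon_k$ at $u_k$, and its signs at consecutive sample points differ exactly when $e_i=1$. So it assigns $\vec\varepsilon$.

For fixed $n$ there are finitely many choices of $(\varepsilon_k,A,B)$. Denote the resulting polynomials by $p_l(x,\eta,u)$, $1\le l\le R$, and choose semialgebraic bijections $\phi_l:(l,l+1)\to\mathbb R$. Define
$$\beta(x,u):=\lim_{\eta\downarrow0}\operatorname{sign}p_l\big((\phi_l(x_1),x_2,\dots,x_n),\eta,u\big)\quad\text{if }x_1\in(l,l+1),\tag{2.3}$$
and $\beta=-1$ elsewhere. This semialgebraic response has $n$ parameters, and for every $k$ it assigns at least $J(k,n)$ dichotomies to every sample of $k$ distinct points.

We turn to the hypotheses for an upper bound. A *structure* will mean a first-order expansion of $(\mathbb R,+,\cdot)$, with real constants allowed in definitions. A set is *constructible* if it is a finite Boolean combination of open sets. Put
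$$P_\beta:=\{(x,u)\mid\beta(x,u)>0\}.$$
We call $\beta$ **tame** if $P_\beta$ is constructible and is definable in some structure that does not define $\mathbb Z$. The first condition is automatic for continuous $\beta$.

We call $\beta$ **o-minimal** if $P_\beta$ is definable in an o-minimal structure, that is, one whose definable subsets of $\mathbb R$ are finite unions of points and intervals. Such responses are tame, because their positivity sets are finite unions of locally closed cells (van den Dries 1998a). Sontag's analytic definable and piecewise-analytic definable responses are o-minimal (van den Dries, Macintyre, and Marker 1994).

A *hierarchy* on $[k]$ is a family $\mathcal T$ of sets, called nodes, that form a rooted binary tree: the root is $[k]$, the leaves are the singletons, and each node that is not a leaf is the disjoint union of its two children. Define
$$H(k,n):=\min_{\mathcal T}\#\{\vec\varepsilon\mid c_{\mathcal T}(\vec\varepsilon)\le n\},$$
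where the minimum is over all hierarchies on $[k]$.

**Theorem 1.** *(a) Let $\beta:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be tame, let $\mathcal T$ be a hierarchy on $[k]$, and let $W\subseteq\mathbb R^m$ be nonempty and open. There is a nonempty open $Q\subseteq W^k$ such that every dichotomy assignable to a sample in $Q$ satisfies $c_{\mathcal T}\le n$. Consequently,*
$$\mu_\beta\le2n+1\qquad\text{and}\qquad g_\beta(k)\le H(k,n)\ \text{ for all }k.$$

*(b) For every $k$ and $n$, some analytic tame response with $n$ parameters and $m=1$ assigns at least $H(k,n)$ dichotomies to every sample of $k$ distinct points.*

**Theorem 2.** *If $\beta$ is o-minimal, the first assertion of theorem 1(a) holds with $\mathcal J$ in place of $\mathcal T$. Consequently, for all $k>n$,*
$$g_\beta(k)\le2^{n+1}\sum_{j=0}^n\binom{k-n-1}{j}.$$
*The response 2.3 attains this bound for every $k>n$. A polynomial response with $n+1$ parameters also assigns at least this many dichotomies to every sample of $k$ distinct real points.*

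The lower bounds on $g_\beta$ extend to any $m$ by using only the first input coordinate. Put
$$\theta:=\sum_{j=1}^\infty2^{\,1-j-2^j}=\frac14+\frac1{32}+\frac1{1024}+\cdots,\qquad \frac1\theta=3.5432\ldots$$

**Corollary 2.1.** *Among responses with $n$ parameters, the largest value of $\kappa_\beta$ is $n/\theta+O(\sqrt n)$ for tame responses, and exactly $3n+2$ for o-minimal responses.*

**Remark 2.1.** A structure that defines $\mathbb Z$ defines every Borel set (Kechris 1995, 37.6). It therefore defines $\sin(xu)$, for which $\mu_\beta=\infty$ (Sontag 1997). Thus *the bound $\mu_\beta\le2n+1$ holds for all continuous responses definable in a structure if and only if that structure does not define $\mathbb Z$.*

Constructibility cannot be omitted either. Let $K$ be the field of real algebraic numbers. Every open set definable in $(\mathbb R,+,\cdot,K)$ is semialgebraic (van den Dries 1998b), so $\mathbb Z$ is not definable there. Fix $k$, and let $\beta(x,u)>0$ exactly when $x=\sum_{i=1}^k a_i\pi^i$ for some $a_i\in K$ with $u\in\{a_1,\dots,a_k\}$. The $a_i$ are determined by $x$, so every dichotomy is assignable to every sample of $k$ distinct algebraic numbers. Here $n=1$ and $\mu_\beta\ge k$.

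**Remark 2.2.** The polynomial $P_{\mathcal T}(z)=\sum_{\vec\varepsilon}z^{c_{\mathcal T}(\vec\varepsilon)}$ equals 2 for a single leaf. If the root has subtrees $\mathcal T'$ and $\mathcal T''$, then
$$P_{\mathcal T}=P_{\mathcal T'}P_{\mathcal T''}+2(z-1).$$
Indeed, the values of $c$ add, except for the two dichotomies that are constant on each child and mixed on the root. This recursion gives, for instance, $H(5,1)=20$, whereas $J(5,1)=16$.

**Remark 2.3.** The upper bound in theorem 2 has a close precursor in model theory. Along an indiscernible sequence, an $n$-tuple from an o-minimal structure determines at most $n$ cut points. This follows from subadditivity of dp-rank (Kaplan, Onshuus, and Usvyatsov 2013) and is formulated in this way by Guingona and Hill (2014). Applied to a generic indiscernible sequence, it gives another route to $c_{\mathcal J}\le n$. What theorem 2 adds is the exact count and its attainment.

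That argument cannot give theorem 1, since part (b) shows that its conclusion fails for tame responses. These can even have infinite VC dimension. An example is the response whose positivity set is the closed set of pairs $(2^a,2^b)$, $a,b\in\mathbb N$, for which the $b$th binary digit of $a$ is 1. It is tame because adjoining arbitrary subsets of $(2^{\mathbb Z})^2$ to the real field does not define $\mathbb Z$ (Friedman and Miller 2001).

## 3 Proof of Main Result

From Sontag's proof we retain the idea of confronting $n$ parameters with $n+1$ close pairs of oppositely labeled points. In place of his analysis of zero sets, we choose parameters continuously as functions of the sample and apply the Borsuk–Ulam theorem. DeVore, Howard, and Micchelli (1989) used that theorem similarly to bound continuous methods of approximation.

Fix a tame $\beta$, a structure that defines $P_\beta$ but not $\mathbb Z$, and a length $k$. Lemma A.1 provides a dense open definable set $G\subseteq\mathbb R^{mk}$ on which $\Lambda$ is locally constant. For each $\vec\varepsilon$ it also provides a continuous map
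$$f_{\vec\varepsilon}:\{\vec u\in G\mid\vec\varepsilon\in\Lambda(\vec u)\}\to\mathbb R^n$$
such that $f_{\vec\varepsilon}(\vec u)$ assigns $\vec\varepsilon$ to $\vec u$.

**Lemma 3.1.** *Let $\Phi=(\Phi_1,\dots,\Phi_k):[0,1]^{n+1}\to G$ be continuous. Suppose that the indices $a_j,b_j\in[k]$, $0\le j\le n$, satisfy*
$$\Phi_{a_j}(s)=\Phi_{b_j}(s')\quad\text{whenever }s_j=1\text{ and }s'_j=0.\tag{3.1}$$
*Then every $\vec\varepsilon\in\Lambda(\Phi(0))$ has $\varepsilon_{a_j}=\varepsilon_{b_j}$ for some $j$.*

*Proof.* The cube is connected, so $\Lambda\circ\Phi$ is constant and $f_{\vec\varepsilon}\circ\Phi$ is defined on the whole cube. The boundary of the cube is an $n$-sphere with antipodal map $s\mapsto s'=(1,\dots,1)-s$. By the Borsuk–Ulam theorem, $f_{\vec\varepsilon}\circ\Phi$ takes the same value $x$ at two antipodal points $s,s'$. After exchanging them if necessary, $s_j=1$ and $s'_j=0$ for some $j$. The parameter $x$ gives the single input in equation 3.1 both the label $\varepsilon_{a_j}$ and the label $\varepsilon_{b_j}$, so these agree. ∎

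**3.1 The Upper Bound.** To prove theorem 1(a), we need a sample each of whose clusters can be translated by its own diameter without leaving $G$. After an affine change of the input variable, we may assume that $[0,2]^m\subseteq W$.

Let $d(v)$ be the depth of a node $v\in\mathcal T$, the root having depth 0, and let $M=m|\mathcal T|$. For $t>0$ and $w=(w_v)_{v\in\mathcal T}\in\mathbb R^M$, define a sample $\vec u(t,w)$ by
$$u_i(t,w):=\sum_{v\ni i}t^{2d(v)}w_v .$$
Consider the bounded, constructible, definable set
$$E:=\{(t,w)\in(0,1)\times[-1,2]^M\mid\vec u(t,w)\notin G\}.$$
For fixed $t$, the linear map $w\mapsto\vec u(t,w)$ is onto, since each leaf has its own variable. It is therefore open. As $G$ is dense, $E$ has empty interior.

By facts A.1 and A.2, there is a constant $C$ such that, for $0<r\le1/2$, the set $E\subseteq\mathbb R^{M+1}$ is covered by at most $C(r^2)^{-(M+1/4)}$ cubes of side $r^2$. The points within distance $2r^2$ of $E$ thus occupy volume at most
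$$C(r^2)^{-(M+1/4)}(5r^2)^{M+1}=5^{M+1}Cr^{3/2}.\tag{3.2}$$
The box $(0,r)\times[0,1]^M$ has volume $r$. For small $r$ it therefore contains a point $(t,w)$ at distance greater than $2r^2$ from $E$. Fix such a point. Since $2t^2<2r^2\le1/2$,
$$\vec u(t,w')\in G\quad\text{whenever }\|w'-w\|\le2t^2.\tag{3.3}$$
In particular, $\vec u:=\vec u(t,w)$ lies in $G\cap W^k$.

Suppose that some $\vec\varepsilon\in\Lambda(\vec u)$ has disjoint mixed nodes $v_0,\dots,v_n$. Choose $a_j,b_j\in v_j$ with different labels. In $u_{b_j}-u_{a_j}$, the terms belonging to $v_j$ and its ancestors cancel. Each coordinate of each of the two remaining sums lies between 0 and $t^{2d(v_j)+2}/(1-t^2)$. Hence
$$z_j:=t^{-2d(v_j)}(u_{b_j}-u_{a_j})\quad\text{satisfies}\quad\|z_j\|\le2t^2 .$$

For $s\in[0,1]^{n+1}$, obtain $w(s)$ from $w$ by adding $s_jz_j$ to $w_{v_j}$ for each $j$. Put $\Phi(s)=\vec u(t,w(s))$. By equation 3.3, $\Phi$ takes values in $G$. Since the $v_j$ are disjoint, the points indexed by $v_j$ are translated by exactly $s_j(u_{b_j}-u_{a_j})$. Both sides of equation 3.1 therefore equal $u_{b_j}$, and lemma 3.1 gives a contradiction.

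Thus $c_{\mathcal T}\le n$ on $\Lambda(\vec u)$. We take for $Q$ any open ball about $\vec u$ inside $G\cap W^k$, since $\Lambda$ is constant there.

Choosing a minimizing hierarchy gives $g_\beta(k)\le H(k,n)$. If $k\ge2n+2$, choose instead a hierarchy containing $\{1,2\},\dots,\{2n+1,2n+2\}$. Neither the alternating dichotomy nor its negative is assignable on $Q$. Hence $\mu_\beta\le2n+1$, and part (a) is proved.

**Remark 3.1.** The sample can be drawn without knowledge of $\beta$. If $(t,w)$ is uniform on $(0,r)\times[0,1]^M$, equation 3.2 shows that $c_{\mathcal T}\le n$ holds on $\Lambda(\vec u(t,w))$ with probability $1-O(\sqrt r)$. The response affects only the implied constant.

**3.2 An Analytic Response Attaining the Bound.** Let $\alpha=e^\pi$. The expansion of the real field by the spiral $\{(e^t\cos t,e^t\sin t)\mid t\in\mathbb R\}$ does not define $\mathbb Z$, as observed by Miller and Speissegger (Miller 2005, corollary following theorem 3.4.2). It defines $\sin\log y$ for $y>0$, because the spiral has exactly one point at Euclidean distance $y$ from the origin.

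In this structure, one parameter can carry a real number together with any fixed number of scales. The device is akin to the digit extraction of Koiran and Sontag (1997).

**Lemma 3.2.** *For every $k$ there is an analytic map $D:\mathbb R\to\mathbb R\times\mathbb R^k$, definable from the spiral, whose image has closure containing $\mathbb R\times(\alpha^{\mathbb Z})^k$.*

*Proof.* Define positive analytic functions of $x$ by
$$y_0=1+x^2,\qquad y_{j+1}=\frac1{\sin^2(\log y_j)+1/y_0}\quad(0\le j\le k+1).$$
Put $D=\Delta(y_1,\dots,y_{k+2})$, where
$$\Delta(\eta_1,\dots,\eta_{k+2}):=\Big(\frac{\eta_{k+2}}{\eta_1}-\frac{\eta_1}{\eta_{k+2}},\ \frac{\eta_2}{\eta_1},\dots,\frac{\eta_{k+1}}{\eta_1}\Big).$$

Call $\eta\in[1,\infty)^{k+2}$ a *chain* if $\sin^2(\log\eta_j)=1/\eta_{j+1}$ for $1\le j\le k+1$. Given a chain, choose $\eta_0>0$ with $\sin^2(\log\eta_0)=1/\eta_1$. For large integers $r$, choose $x_r$ with $y_0(x_r)=\alpha^r\eta_0$. Since $\sin^2$ has period $\pi$, induction on $j\ge1$ gives $y_j(x_r)\to\eta_j$. So $\Delta(\eta)$ lies in the closure of the image of $D$.

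Now let $z\in\mathbb R$ and $\lambda_1,\dots,\lambda_k\in\alpha^{\mathbb Z}$. Put $\lambda_0=1$ and choose $b>0$ with $b-1/b=z$. For large integers $r$, the backward recursion
$$\eta_{k+2}=\alpha^rb,\qquad\eta_j=\alpha^r\lambda_{j-1}\exp\big(\arcsin\eta_{j+1}^{-1/2}\big)\quad(j=k+1,\dots,1)$$
defines a chain. All its entries tend to infinity with $r$, so $\alpha^{-r}\eta_j\to\lambda_{j-1}$ for $j\le k+1$. Hence $\Delta(\eta)\to(z,\lambda_1,\dots,\lambda_k)$. ∎

We now prove theorem 1(b). Reordering a sample does not change its number of assignable dichotomies, so let $u_1<\dots<u_k$, with gaps $\delta_i=u_{i+1}-u_i$. Build a hierarchy $\mathcal T$ by repeatedly splitting each interval of indices at a longest gap. The $i$th gap splits exactly one node $v(i)$, and the points of that node span an interval of length at most $k\delta_i$.

At least $H(k,n)$ dichotomies satisfy $c_{\mathcal T}\le n$. Let $\vec\varepsilon$ be one of them. Its minimal mixed nodes are disjoint, so there are at most $n$ of them. Choose $z_1,\dots,z_n$ so as to include a sample point from each.

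Let $I=\{i\mid\varepsilon_i\ne\varepsilon_{i+1}\}$. For $i\in I$ the node $v(i)$ is mixed, so one of its points is some $z_{j(i)}$. Choose $\lambda_i\in\alpha^{\mathbb Z}$ with $\delta_i/\alpha\le\lambda_i<\delta_i$. There is an integer $q_i$ such that
$$u_i<z_{j(i)}+q_i\lambda_i<u_{i+1}.$$
Since $|q_i|\lambda_i\le k\delta_i$, we have $|q_i|\le\alpha k$. The polynomial
$$\varepsilon_k\prod_{i\in I}\big(u-z_{j(i)}-q_i\lambda_i\big)\tag{3.4}$$
is nonzero on the sample and has the signs $\vec\varepsilon$ there.

The data $\varepsilon_k$, $I$, $j(i)$, $q_i$ range over a finite set that depends only on $k$ and $n$. List the corresponding expressions 3.4 as polynomials in $z,\lambda_1,\dots,\lambda_{k-1},u$. Lagrange interpolation in one more variable $\lambda_k$ gives a single polynomial $p(z,\lambda,u)$ that equals the $l$th member of the list when $\lambda_k=\alpha^l$.

Let $\beta(x,u)$ be obtained from $p$ by substituting
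$$(z_1,\lambda)=D(x_1),\qquad z_j=x_j\quad(2\le j\le n).$$
This response is analytic and tame, and it does not depend on the sample. Strict signs survive small perturbations of $(z_1,\lambda)$, so by lemma 3.2 it assigns every dichotomy considered above. This completes the proof of theorem 1.

**3.3 The Capacity.** We prove the first assertion of corollary 2.1. The value $c_{\mathcal T}(\vec\varepsilon)$ is the number of minimal mixed nodes, because these are disjoint and every mixed node contains one. A node is minimal mixed exactly when its two children carry constant, opposite labels. For a uniformly random dichotomy, therefore,
$$\mathbb E\,c_{\mathcal T}=\sum_{v\in\mathcal T,\ |v|\ge2}2^{1-|v|}.$$

For $s>0$ let $\psi(s)=\sum_{j\ge1}2^{\,1-j-2^js}$. This function is positive and convex, with $\psi(1)=\theta$ and $2\psi(s/2)=2^{1-s}+\psi(s)$. Hence
$$2^{1-(a+b)}\le\psi(a)+\psi(b)-\psi(a+b),$$
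with equality if $a=b$. Apply this at each node that is not a leaf, with $a,b$ the sizes of its children. The sum telescopes to
$$\mathbb E\,c_{\mathcal T}\le\theta k-\psi(k),\tag{3.5}$$
with equality if every split is into equal halves.

For arbitrary $k$, partition $[k]$ into blocks whose sizes are distinct powers of two. Take a hierarchy that contains these blocks and splits each of them evenly down to its leaves. Since $\psi(s)\le2^{1-2s}$, this hierarchy satisfies
$$\mathbb E\,c_{\mathcal T}\ge\theta k-\sum_{s=1}^\infty\psi(s)\ge\theta k-1.\tag{3.6}$$

Changing one label affects at most one member of a disjoint family, and so changes $c_{\mathcal T}$ by at most 1. By the bounded differences inequality (McDiarmid 1989), a deviation from the mean of at least $t$ in a given direction has probability at most $e^{-2t^2/k}$. Equations 3.5 and 3.6 now give
$$
\begin{aligned}
2^{-k}H(k,n)&\ge1-e^{-2(n-\theta k)^2/k}&&\text{if }\theta k\le n,\\
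2^{-k}H(k,n)&\le e^{-2(\theta k-n-1)^2/k}&&\text{if }\theta k\ge n+1.
\end{aligned}
$$
Thus $H(k,n)>2^{k-1}$ when $\theta k\le n-\sqrt k$, and $H(k,n)<2^{k-1}$ when $\theta k\ge n+1+\sqrt k$. By theorem 1, the largest capacity is the largest $k$ with $H(k,n)\ge2^{k-1}$. This is $n/\theta+O(\sqrt n)$.

## 4 O-minimal Responses

In an o-minimal structure, a single sample can serve for all choices of disjoint adjacent pairs. Call a tuple $(s_1,\dots,s_i)$ *spaced* if $s_1\ge0$ and each entry exceeds the previous one by at least 1.

**Lemma 4.1.** *Let $G\subseteq\mathbb R^N$ be dense and definable in an o-minimal structure, and let $\delta>0$. There is a continuous $\tau:[0,\infty)\to(0,\delta)$ such that $(\tau(s_1),\dots,\tau(s_N))\in G$ for every spaced $N$-tuple.*

*Proof.* Take a cell decomposition of $\mathbb R^N$ compatible with $G$ and with each half-space $\{y_i>0\}$ (van den Dries 1998a, chapter 3). Starting from the point $C_0=\mathbb R^0$, choose in each successive coordinate the cell immediately above zero:
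$$C_i=\{(y,y_i)\mid y\in C_{i-1},\ 0<y_i<h_i(y)\}.$$
Here $h_i$ is positive and continuous, or identically $+\infty$, and $h_1$ is a constant. The cell $C_N$ is open, so it meets $G$ and hence lies in $G$.

We choose numbers $a_0>a_1>\dots>0$, set $\tau(l/2)=a_l$, and interpolate linearly. Start with $a_0<\min(\delta,h_1)$. At stage $l$ we maintain two properties:

1. For $1\le i<N$ and every spaced $i$-tuple in $[0,(l-1)/2]$, we have $a_l<h_{i+1}(\tau(s_1),\dots,\tau(s_i))$.
2. For $1\le i\le N$, the function $\tau$ maps every spaced $i$-tuple in $[0,l/2]$ into $C_i$.

Both hold for $l=0$. At stage $l\ge1$, the tuples in property 1 form compact sets, and by the preceding stage $\tau$ maps them into the domains of the $h_{i+1}$. So any sufficiently small $a_l$ satisfies property 1.

Property 2 follows by induction on $i$. For $i=1$ it holds because $\tau\le a_0<h_1$. Given a spaced $(i+1)$-tuple in $[0,l/2]$, put $l'=\lfloor2s_{i+1}\rfloor\le l$. Then $s_i\le(l'-1)/2$, so
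$$\tau(s_{i+1})\le a_{l'}<h_{i+1}(\tau(s_1),\dots,\tau(s_i)).$$
This completes the construction. ∎

We now prove theorem 2. Translate the inputs so that $0\in W$, and choose $\delta$ with $(0,\delta)^m\subseteq W$. Apply lemma 4.1 to the set $G\subseteq\mathbb R^{mk}$ that lemma A.1 provides in the given o-minimal structure. Put
$$\gamma(t):=\big(\tau(mt),\tau(mt+1),\dots,\tau(mt+m-1)\big).$$
Then $(\gamma(t_1),\dots,\gamma(t_k))\in G\cap W^k$ whenever $(t_1,\dots,t_k)$ is spaced. Let $\vec u$ be the sample given by $t_i=2i$.

Suppose that some $\vec\varepsilon\in\Lambda(\vec u)$ has disjoint mixed pairs $\{i_j,i_j+1\}$, $0\le j\le n$. For $s\in[0,1]^{n+1}$ set
$$t_{i_j}=2i_j+2s_j,\qquad t_{i_j+1}=2i_j+2+s_j,$$
and keep $t_i=2i$ for the other indices. This tuple is spaced, so it defines a continuous map $\Phi$ from the cube into $G$. Equation 3.1 holds with $a_j=i_j$ and $b_j=i_j+1$, both sides being $\gamma(2i_j+2)$. This contradicts lemma 3.1.

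Hence $c_{\mathcal J}\le n$ for all dichotomies assignable to $\vec u$, and the same holds on a ball about $\vec u$. Equation 2.1 gives the bound, and Section 2 shows that the response 2.3 attains it.

For the polynomial example, take the polynomials $p_1,\dots,p_R$ of equation 2.2 and a new parameter $t$. Define
$$\beta((x,t),u):=\sum_{l=1}^R\ \prod_{l'\ne l}(t-l')^4\ p_l(x,\eta(t),u),\qquad\eta(t):=\prod_{l=1}^R(t-l)^2.$$
Given an increasing sample and a dichotomy with $c_{\mathcal J}\le n$, choose $l$ and $x$ as in Section 2, and let $t\to l$ with $t\neq l$. At each $u_i$, at most one factor in equation 2.2 vanishes for $\eta=0$, and that factor equals $-\eta$. The $l$th summand therefore has sign $\varepsilon_i$ and absolute value at least a positive constant times $(t-l)^2$. The other summands are $O((t-l)^4)$, so the dichotomy is assigned. This proves theorem 2.

Finally, equation 2.1 says that $2^{-k}J(k,n)$ is the probability of at most $n$ heads in $k-n-1$ fair tosses. This is at least $1/2$ exactly when $k-n-1\le2n+1$, that is, when $k\le3n+2$. The proof of corollary 2.1 is complete.

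**Remark 4.1.** A feedforward network built from any mixture of sigmoidal, ReLU, and Heaviside units is an o-minimal response. With $n$ weights, at any depth, it satisfies $\mu_\beta\le2n+1$ and $\kappa_\beta\le3n+2$. More generally, the bound $2n+3$ in corollary 4.1 of Sontag (1997) can be replaced by the optimal $2n+1$.

For Sontag's analytic definable responses with $n\ge2$, the polynomial example places the largest capacity between $3n-1$ and $3n+2$. We have not determined its exact value for that subclass.

## Appendix

Fix a structure that does not define $\mathbb Z$. A set is called $D_\Sigma$ if it is a coordinate projection of a closed definable set. We use two results from Hieronymi and Miller (2020), numbered as in the arXiv version.

**Fact A.1** (their 2.9). *Every constructible definable set is $D_\Sigma$, and so is each of its coordinate projections.*

**Fact A.2** (their theorem A and 1.2). *A bounded $D_\Sigma$ set $E\subseteq\mathbb R^N$ with empty interior has upper Minkowski dimension at most $N-1$. That is, for each $\eta>0$ there is a $C$ such that, for all $0<\rho<1$, at most $C\rho^{-(N-1+\eta)}$ cubes of side $\rho$ cover $E$.*

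Their theorem identifies the Assouad dimension of a $D_\Sigma$ set with the largest number of coordinates onto which its projection has interior. On bounded sets, Assouad dimension is at least upper Minkowski dimension, which gives the form stated here.

Intersecting with closed cubes, we see that every $D_\Sigma$ set with empty interior is nowhere dense; see also Fornasiero, Hieronymi, and Walsberg (2017). A recent preprint extends this last property to all sets definable from closed definable sets (*A proof of Miller's conjecture* 2026), but we do not need that extension. The next lemma adapts selection and generic continuity arguments that are familiar in this subject (see Miller 2005).

**Lemma A.1.** *Suppose that $P_\beta$ is constructible and definable. For each $k$ there is a dense open definable $G\subseteq\mathbb R^{mk}$ on which $\Lambda$ is locally constant and which has the following property. For each $\vec\varepsilon$ there is a continuous map $f_{\vec\varepsilon}$ from $\{\vec u\in G\mid\vec\varepsilon\in\Lambda(\vec u)\}$ to $\mathbb R^n$ such that $f_{\vec\varepsilon}(\vec u)$ assigns $\vec\varepsilon$ to $\vec u$.*

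*Proof.* Put $N=mk$ and fix $\vec\varepsilon$. The set of pairs $(\vec u,x)$ such that $x$ assigns $\vec\varepsilon$ to $\vec u$ is constructible and definable. By fact A.1, it is the projection onto the first $N+n$ coordinates of a closed definable set $F\subseteq\mathbb R^N\times\mathbb R^q$, with $q\ge n$.

Let $S=\{\vec u\mid\vec\varepsilon\in\Lambda(\vec u)\}$, which is the projection of $F$ to $\mathbb R^N$, and let $U$ be its interior. The set $S\setminus U$ is the projection of the closed set $F\setminus(U\times\mathbb R^q)$ and has empty interior. It is therefore nowhere dense. It follows that $U\cup(\mathbb R^N\setminus\operatorname{clos}S)$ is dense.

For $\vec u\in U$, let $(y_0(\vec u),y_1(\vec u),\dots,y_q(\vec u))$ be the lexicographically least element of
$$\{(\|y\|,y)\mid(\vec u,y)\in F\}.$$
It exists because the points of least norm in a nonempty closed set form a nonempty compact set. The functions $y_j$ are definable. We construct definable open sets
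$$U=U_{-1}\supseteq U_0\supseteq\dots\supseteq U_q,$$
each dense in $U$, such that $y_j$ is continuous on $U_j$.

Suppose that $U_{j-1}$ has been constructed. We claim that $y_j$ is lower semicontinuous there. Let $\vec u_\nu\to\vec u$ in $U_{j-1}$, with $y_j(\vec u_\nu)\to L<+\infty$. The norms $y_0(\vec u_\nu)$ are bounded: by this assumption if $j=0$, and by continuity of $y_0$ if $j>0$. A subsequence of the selected points therefore converges to some $y$, and $(\vec u,y)\in F$ because $F$ is closed. By continuity of the earlier functions, $(\|y\|,y)$ agrees with the lexicographic minimum at $\vec u$ in all coordinates before the $j$th. Hence $L\ge y_j(\vec u)$, as claimed.

By Baire's theorem, a real-valued semicontinuous function on an open subset of $\mathbb R^N$ has a dense set of continuity points. The discontinuity set of $y_j$ on $U_{j-1}$ is the projection of
$$\{(\vec u,s)\in U_{j-1}\times(0,\infty)\mid\text{the oscillation of }y_j\text{ at }\vec u\text{ is at least }s\}.$$
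This set is definable and relatively closed in an open set, hence constructible. So the discontinuity set is $D_\Sigma$ with empty interior, and is nowhere dense. Removing its closure from $U_{j-1}$ gives $U_j$.

The set $G^{\vec\varepsilon}:=U_q\cup(\mathbb R^N\setminus\operatorname{clos}S)$ is dense, open, and definable. On the first of its two open pieces, the continuous map $(y_1,\dots,y_n)$ assigns $\vec\varepsilon$. On the second, $\vec\varepsilon$ is not assignable. The intersection $G$ of the $2^k$ sets $G^{\vec\varepsilon}$ has all the required properties. ∎
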